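\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Clustered LMS with Relaying Tracks Within Polylogarithmic Factors of Minimax on Every Known Undirected Network with Bit-Limited Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask diffusion strategies let nodes with related parameter vectors cooperate, but their analysis does not tell how much accuracy a given network allows. We answer this question, up to polylogarithmic factors, for Gaussian linear regression with white regressors, bounded and drifting parameters, and undirected point-to-point links of finite rate. The graph, the rates, the noise variances and the bounds on the distances between tasks are arbitrary but known. Clusters need not be connected. The minimax worst-node tracking error is determined by a linear program that covers the nodes with teams joined by shallow trees of low congestion. One block LMS filter per team attains it within these factors, and the teams can be found in polynomial time. The converse holds for all causal strategies, including nonlinear and network-coded ones. The same architecture is nearly optimal for the average of the nodes' worst-case mean-square deviations when related nodes have comparable noise levels. The logarithms involve the network size, the filter length and the dynamic range.
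\end{abstract}

\section{Introduction}

Adaptive networks track drifting parameters from streaming data by exchanging short messages between neighbors. Diffusion strategies are a standard tool when all nodes share one parameter vector~\cite{sayed}. Chen, Richard and Sayed~\cite{crs,crs2} extended them to clustered multitask networks, where the nodes of a cluster average their estimates and adjacent clusters are coupled by a quadratic regularizer. Later work optimized the coupling~\cite{wang}, learned it~\cite{wan}, or relayed estimates through foreign clusters~\cite{khawatmi}; see~\cite{nassif} for a survey. These analyses evaluate particular recursions. They leave open the question that motivates the design: how accurately can a given network track its tasks, and which form of cooperation achieves that accuracy?

Three effects compete. Data from other nodes reduce the noise, but cause bias when the tasks differ. Data from distant nodes are stale on arrival. Finally, clusters must share links when they are interleaved, as in the localization experiment of~\cite{crs}, where the nodes choose their targets at random. Even, Massouli\'e and Scaman~\cite{even} gave matching bounds for the first effect, for static tasks and unrestricted communication. Tracking guarantees are known for a single drifting parameter~\cite{shahrampour}. Lower bounds under communication constraints are known for a single static parameter and a fusion center or blackboard~\cite{duchi,han}, and for computing one function over a network~\cite{xu}.

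The closest work in method comes from distributed computing. Chattopadhyay et al.~\cite{clLR} related the time to compute functions of given terminals to packings of Steiner trees of bounded diameter. Haeupler, Wajc and Zuzic~\cite{hwz1} showed that routing completes given unicast sessions within a polylogarithmic factor of the time needed with coding. Their tool, the \emph{moving cut}, formalizes arguments of~\cite{peleg,dassarma}. They also used it to prove that low-congestion shortcuts~\cite{ghaffari} are nearly optimal for several graph problems~\cite{hwz2}. In multitask estimation, however, the terminals and sessions are not given. A node may draw on many different sets of noisy measurements, and similarity between tasks is not transitive.

In this article, we show that one architecture is nearly optimal on every network. The nodes are regrouped into teams with similar tasks, each team runs one LMS filter, and its messages follow a tree that may pass through any node. We assume white Gaussian regressors, undirected point-to-point links, parameters of norm at most $W$ that drift by at most $\nu$ per iteration, and a designer who knows the network and the bounds on the tasks. The smallest worst-node root-mean-square error $\eps^*$ of any causal strategy then satisfies
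\[
c\,\Lambda^{-3}\min\{W,\nu h^*\}\;\le\;\eps^*\;\le\;C\Lambda^{2}\min\{W,\nu h^*\}.
\]
Here $h^*$ is the smallest time window for which an explicit linear program is feasible, and $\Lambda$ is the logarithm defined in~\eqref{eq:Lambda}. We also show that teams can nearly match the whole distribution of errors of any strategy, with the nodes weighted by the information in their data. This covers the network mean-square deviation (MSD) when related nodes have comparable noise levels. For these criteria, regularization, nonlinear processing and network coding therefore gain at most polylogarithmic factors. To our knowledge, no such characterization was available for multitask networks.

The simulation argument in Lemma~\ref{lem:cut}, and the idea of turning link prices into lengths, are taken from~\cite{hwz1}. The new steps are a bound on the number of nodes that lack useful data nearby, valid at every price scale, and a construction that turns this bound into teams.

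\medskip\noindent\textbf{Notation.} Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $[a]_+=\max\{a,0\}$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\asymp$, are positive and absolute.

\section{Network model and problem formulation}

\subsection{Clustered multitask network}

Consider an undirected graph with $N\ge2$ nodes and link set $\cE$. The nodes in a nonempty set $\cA$ are \emph{agents}. The other nodes, if any, only relay messages. At iteration $n\ge 0$, agent $k$ observes $\bx_k(n)\in\mathbb R^L$ and
\begin{equation}
d_k(n)=\bx_k^\top(n)\,\bw_k^\star(n)+z_k(n).
\end{equation}
The regressors are standard Gaussian vectors, $z_k(n)$ is zero-mean Gaussian with variance $\sigma_k^2>0$, and all these variables are independent. A deterministic trajectory $\bw^\star$ is \emph{admissible} if, for all agents $k,\ell$ and all $n$,
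\begin{equation}\label{eq:adm}
\|\bw_k^\star(n)\|\le W,\qquad
\|\bw_k^\star(n+1)-\bw_k^\star(n)\|\le\nu,\qquad
\|\bw_k^\star(n)-\bw_\ell^\star(n)\|\le\delta_{k\ell}.
\end{equation}
Here $0<\nu\le W$, and $\delta$ is a pseudo-metric on $\cA$ with values in $[0,\infty]$. It need not bear any relation to the graph.

Agents at distance $\delta=0$ from each other form a \emph{cluster}. Agents at finite distance from each other form a \emph{family}. The setting of~\cite{crs} is obtained by bounding the differences between adjacent clusters and taking the shortest-path closure of these bounds. We write
\begin{equation}\label{eq:Lambda}
\Lambda=\left\lceil\log_2\frac{NL\,(W+\sigma_{\max})}{\min\{\nu,\sigma_{\min}\}}\right\rceil ,
\end{equation}
so that $\Lambda\ge 1+\log_2N$.

\subsection{Problem formulation}

In each iteration, link $e$ carries a string of $Lb_e$ bits in each direction, where $b_e$ is a positive integer. Thus $b_e$ is the word length available for one $L\times1$ vector. In iteration $n$, a node takes its measurement, sends its messages and receives those of its neighbors. Agent $k$ then forms the estimate $\bw_k(n+1)$.

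A \emph{strategy} $\cS$ may compute messages and estimates by arbitrary measurable functions of the node's history and of a shared random seed. It may depend on the graph, on $L$, and on $b,\sigma,\delta,\nu,W$. Its steady-state error at agent $k$ is
\begin{equation}
\eps_k(\cS)=\limsup_{n\to\infty}\ \sup_{\bw^\star\text{ admissible}}\big(E\{\|\bw_k(n)-\bw_k^\star(n)\|^2\}\big)^{1/2}.
\end{equation}
We study the minimax worst-node error and the network MSD,
\begin{equation}
\eps^*=\inf_{\cS}\max_{k\in\cA}\eps_k(\cS),\qquad
\zeta(\cS)=\frac1{|\cA|}\sum_{k\in\cA}\eps_k(\cS)^2 .
\end{equation}
The zero estimate shows that $\eps^*\le W$. Also, $\eps_k(\cS)\ge\nu$ for every strategy. Indeed, all tasks may vanish before time $n$ and then jump to either of two opposite vectors of norm $\nu$, and $\bw_k(n)$ has the same law in both cases.

\section{Distributed adaptive estimation algorithm}

\subsection{Team decomposition and problem relaxation}

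Define the \emph{mass} of an agent, and of a set of agents, at accuracy $\eps$ by
\begin{equation}
m_\ell(\eps)=\frac{\eps^2}{\sigma_\ell^2+\eps^2},\qquad m(S;\eps)=\sum_{\ell\in S}m_\ell(\eps).
\end{equation}
Mass increases with $\eps$. Let $h$ be a positive integer, called the \emph{window}. An \emph{$h$-team} $\tau$ consists of a set $S_\tau\subseteq\cA$ of members and a rooted tree $\cT_\tau$ in the graph that contains them, such that
\begin{equation}\label{eq:team}
\operatorname{depth}(\cT_\tau)\le h,\qquad
\max_{k,\ell\in S_\tau}\delta_{k\ell}\le\nu h,\qquad
h\,m(S_\tau;\nu h)\ge L .
\end{equation}
These conditions keep the errors due to delay, bias and noise at the order of $\nu h$. The tree may pass through nonmembers.

It remains to share the links. The window $h$ is \emph{feasible for} $\cD\subseteq\cA$ if there are weights $\alpha_\tau\ge0$ on the $h$-teams with
\begin{equation}\label{eq:LP}
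\sum_{\tau:\,k\in S_\tau}\alpha_\tau\ge1\quad(k\in\cD),\qquad
\sum_{\tau:\,e\in\cT_\tau}\alpha_\tau\le h\,b_e\quad(e\in\cE).
\end{equation}
Let $h^*$ be the smallest window that is feasible for $\cA$. It is finite because single agents are teams when $h$ is large.

\subsection{Stochastic approximation algorithm}\label{sec:alg}

Let $h$ be feasible for $\cD$. We assume $\nu h\le W$, and use the zero estimate otherwise.

We first select teams and schedule their messages, by randomized rounding~\cite{raghavan} and random delays~\cite{lmr}. Keep each team independently with probability $\min\{1,2\Lambda\alpha_\tau\}$, and give it an independent offset $o$, uniform on $\{1,\dots,h\}$. Communication takes $3h$ slots. A link between depths $j-1$ and $j$ of a kept tree carries one message toward the root in slot $o+h-j$, and one message away from the root in slot $o+h+j-1$.

An agent of $\cD$ belongs to no kept team with probability at most $e^{-2\Lambda}$. The number of messages on link $e$ in a given slot is a sum of independent indicators with mean at most $4\Lambda b_e$. By Chernoff's bound, it exceeds $24\Lambda b_e$ with probability at most $2^{-24\Lambda}$. Since $N\le2^{\Lambda-1}$ and $Nh\le2^\Lambda$, with probability at least $1/2$ none of these events occurs. We fix such an outcome once and for all.

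Time is divided into cycles of $P$ iterations. During cycle $i$, all members of a kept team $(S,\cT)$ hold the same vector $\bu(i)$, with $\bu(0)=\boldsymbol 0$. They update it by
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
\bg_\ell(i)&=\frac{a_\ell}{16h}\sum_{n=iP}^{iP+16h-1}\bx_\ell(n)\big[d_\ell(n)-\bx_\ell^\top(n)\bu(i)\big],
\qquad a_\ell=\frac{m_\ell(\nu h)}{m(S;\nu h)},\\
\bu(i+1)&=\operatorname{Proj}_W\Big(\bu(i)+\sum_{\ell\in S}q\big(\bg_\ell(i)\big)\Big).
\end{aligned}\right.
\end{equation}
Here $\operatorname{Proj}_W$ projects onto the ball of radius $W$. The quantizer $q$ clips each entry to $[-A,A]$ and rounds it to the nearest multiple of $\Delta$, where
\[
\Delta=\frac{\nu}{N\sqrt L},\qquad A=\frac{21\,(W+\sigma_{\max})^2}{\Delta}.
\]
The sum in~\eqref{eq:alg} is accumulated up the tree and sent back down in the scheduled slots.

Each entry of a partial sum is $\Delta$ times an integer of magnitude at most $N(A/\Delta+1)=2^{O(\Lambda)}$. A message thus has $O(L\Lambda)$ bits, a slot takes $O(\Lambda^2)$ iterations, and a cycle length $P=O(\Lambda^2h)$ suffices. Each agent of $\cD$ outputs the vector of one fixed team that contains it. The other agents output zero.

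We call this strategy \emph{team LMS}. We use the same name when several windows are run together by sharing the links in time.

\section{Network performance analysis}

\subsection{Main results}

The following results hold for every network that satisfies the assumptions of Section~2.

\begin{theorem}[Tracking error of team LMS]\label{thm:ach}
If $h$ is feasible for $\cD$, then team LMS has error at most $C\Lambda^2\nu h$ at every agent of $\cD$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $\cS$ be any strategy, let $\nu\le\eps\le W/4$, and put $\cB=\{k:\eps_k(\cS)\ge\eps\}$. Some window $h\le C\Lambda^3\eps/\nu$ is feasible for a set $\cD$ such that, in every family $F$,
\begin{equation}\label{eq:conv}
m(F\setminus\cD;\eps)\le3\,m(F\cap\cB;\eps).
\end{equation}
\end{theorem}

\begin{theorem}[Minimax worst-node error]\label{thm:minimax}
We have
\[
c\,\Lambda^{-3}\min\{W,\nu h^*\}\le\eps^*\le\min\{W,\,C\Lambda^2\nu h^*\}.
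\]
A team LMS strategy with worst-node error at most $C\Lambda^5\eps^*$ can be found with an expected number of arithmetic operations that is polynomial in $N$ and $\Lambda$.
\end{theorem}

\begin{theorem}[Distribution of errors and network MSD]\label{thm:dist}
For every strategy $\cS$ there is a team LMS strategy $\cS'$ such that, for every family $F$ and every $\eps>0$,
\begin{equation}\label{eq:dist}
\sum_{k\in F:\ \eps_k(\cS')>C\Lambda^6\eps}\frac1{\sigma_k^2+\eps^2}
\;\le\;12\sum_{k\in F:\ \eps_k(\cS)>\eps}\frac1{\sigma_k^2+\eps^2}.
\end{equation}
In particular, $\max_{k\in F}\eps_k(\cS')\le C\Lambda^6\max_{k\in F}\eps_k(\cS)$ in all families simultaneously. If $\sigma_k\le\chi\sigma_\ell$ whenever $k$ and $\ell$ are in the same family, then also $\zeta(\cS')\le C\chi^2\Lambda^{12}\zeta(\cS)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ach}}

The case $\nu h>W$ is trivial. Otherwise, consider a kept team $(S,\cT)$ and any cycle length $P\ge16h$ within which its messages are delivered. Fix a member $k$, and put $\bv(i)=\bu(i)-\bw_k^\star(iP)$ and $\beta=2\nu P$. By~\eqref{eq:adm} and~\eqref{eq:team},
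\begin{equation}\label{eq:beta}
\|\bw_\ell^\star(n)-\bw_k^\star(n')\|\le\beta\qquad\text{for }\ell\in S\text{ and }iP\le n,n'\le(i+1)P .
\end{equation}

Condition on $\bu(i)$, which is independent of the data of cycle $i$. For a fixed vector $\boldsymbol f$, the vector $\bx_\ell(\bx_\ell^\top\boldsymbol f+z_\ell)$ has mean $\boldsymbol f$ and total variance $(L+1)\|\boldsymbol f\|^2+L\sigma_\ell^2$. The mean of $\bu(i)+\sum_\ell\bg_\ell(i)$ is therefore a convex combination of vectors $\bw_\ell^\star(n)$, and lies within $\beta$ of $\bw_k^\star((i+1)P)$. Since $m_\ell(\nu h)\le1$ and $m_\ell(\nu h)\sigma_\ell^2\le\nu^2h^2$, condition~\eqref{eq:team} gives
\[
\sum_\ell a_\ell^2\le\frac hL,\qquad \sum_\ell a_\ell^2\sigma_\ell^2\le\nu^2h^2\,\frac hL .
\]
Hence the total variance of $\sum_\ell\bg_\ell(i)$ is at most
\[
\frac{2(\|\bv(i)\|+\beta)^2+\nu^2h^2}{16}\le\frac{\|\bv(i)\|^2}{4}+\frac{\beta^2}{3}.
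\]

Next consider quantization. By the Minkowski and Cauchy--Schwarz inequalities, each entry $g$ of $\bg_\ell(i)$ satisfies
\[
E\{g^4\}\le105\,(4W^2+\sigma_\ell^2)^2\le41^2(W+\sigma_{\max})^4 .
\]
Clipping changes $g$ by at most $g^2/(4A)$, whose root mean square is below $\Delta/2$. Rounding adds at most $\Delta/2$. The quantization error of the whole sum thus has root-mean-square norm at most $N\sqrt L\,\Delta=\nu\le\beta/2$.

The projection does not increase the distance to $\bw_k^\star((i+1)P)$. Therefore
\[
E\{\|\bv(i+1)\|^2\}\le2\Big(\beta^2+\tfrac14E\{\|\bv(i)\|^2\}+\tfrac13\beta^2\Big)+2\nu^2
\le\tfrac12E\{\|\bv(i)\|^2\}+4\beta^2 .
\]
So $E\{\|\bv(i)\|^2\}\le2^{-i}W^2+8\beta^2$ for all admissible trajectories. By~\eqref{eq:beta}, the steady-state error of $\bu(i)$ at every member is at most
\begin{equation}\label{eq:8nuP}
(\sqrt8+1)\,\beta\le8\nu P .
\end{equation}
Taking $P=O(\Lambda^2h)$ completes the proof.\qed

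\subsection{Proof of Theorem~\ref{thm:conv}}

We put prices on the links and show that, for any prices, the existence of $\cS$ forces the existence of a cheap collection of teams. Averaging over prices then gives~\eqref{eq:LP}.

Call the agents in $\cB$ \emph{bad} and the others \emph{good}. In this subsection, masses are taken at accuracy $\eps$ and written $m(S)$. Set
\begin{gather*}
r=4\eps,\qquad T=\lceil r/\nu\rceil\le5\eps/\nu,\qquad M=\frac{L}{160\Lambda T},\\
J=\lfloor\log_2N\rfloor,\qquad R=6J+1,\qquad D=(J+2)^2,\qquad h=44DRT+320\Lambda T .
\end{gather*}
Since $J<\Lambda$, we have $h\le C\Lambda^3\eps/\nu$.

Fix prices $y_e\ge0$ with $\sum_eb_ey_e\le1$. For a scale $\lambda>0$, give link $e$ the integer length
\[
s_e=1+\lfloor Ty_e/\lambda\rfloor,
\]
and let $\dist_\lambda$ be the resulting distance between nodes. Two agents $k,\ell$ are \emph{near at scale $\lambda$} if
\[
\delta_{k\ell}\le2r\quad\text{and}\quad\dist_\lambda(k,\ell)\le RT .
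\]
Since $s_e\ge\max\{1,Ty_e/\lambda\}$, such agents are joined by a path with at most $RT$ links and total price at most $R\lambda$. They are also near at all larger scales.

Let $B_\lambda(k)$ be the set of agents near $k$, including $k$. Agent $k$ is \emph{rich} at scale $\lambda$ if $m(B_\lambda(k))\ge M$, and \emph{poor} otherwise.

\begin{lemma}\label{lem:cut}
Let $K$ be a nonempty set of good agents with $\delta_{kk'}>2r$ for distinct $k,k'\in K$. Let $K^+$ be the set of nodes $v$ with $\dist_\lambda(v,K)\le T$. Suppose that for each $k\in K$, the agents $\ell\in K^+$ with $\delta_{k\ell}<r$ have mass at most $M$. Then
\[
|K|\le\frac{2T}{\lambda}\sum_{e\text{ meets }K^+}b_ey_e .
\]
\end{lemma}

\begin{proof}
\emph{A hard trajectory.} Choose $n_0\ge T$ such that every good agent has mean-square error at most $\eps^2$ at time $n_0$, for all admissible trajectories. Let $\bth=(\bth_k)_{k\in K}$ have independent components, uniform on $\{\pm L^{-1/2}\}^L$, and set
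\[
\bw_\ell^\star(n)=\sum_{k\in K}\bth_k\,\big[r-\max\{\delta_{k\ell},\,\nu(n_0-n)\}\big]_+ .
\]
Call $k\in K$ the source of $\ell$ if $\delta_{k\ell}<r$. Each agent has at most one source. The trajectory therefore has norm at most $r\le W$ and drift at most $\nu$. The last constraint in~\eqref{eq:adm} is immediate unless $\ell$ and $\ell'$ have different sources $k$ and $k'$. In that case,
\[
\|\bw_\ell^\star(n)-\bw_{\ell'}^\star(n)\|\le2r-\delta_{k\ell}-\delta_{k'\ell'}\le\delta_{kk'}-\delta_{k\ell}-\delta_{k'\ell'}\le\delta_{\ell\ell'} .
\]
So the trajectory is admissible. It vanishes for $n\le n_0-T$, and $\bw_k^\star(n_0)=r\bth_k$ for $k\in K$.

\emph{Information that is needed.} Let $Z=(\bw_k(n_0))_{k\in K}$. An entry of $Z$ with the wrong sign contributes at least $r^2/L$ to the squared error. The average probability of a wrong sign is thus at most $\eps^2/r^2=1/16$. Fano's inequality and the concavity of the binary entropy $H_2$ give
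\begin{equation}\label{eq:fano}
I(\bth;Z)\ge|K|L\,\big(\ln2-H_2(1/16)\big)\ge0.45\,|K|L .
\end{equation}

\emph{The moving cut.} Number the iterations $n_0-T,\dots,n_0-1$ as rounds $t=1,\dots,T$. Let $\Omega$ consist of the seed, all regressors and all measurements before round~1. It is independent of $\bth$. Let $Y$ consist of the measurements of the agents in $K^+$ during the $T$ rounds. Put $\phi(v)=\dist_\lambda(v,K)$. Let $\Pi$ record the message from $u$ to $v$ in round $t$ whenever
\[
\phi(v)\le T-t\quad\text{and}\quad\phi(u)\ge T-t+2 .
\]

We claim that $(\Omega,Y,\Pi)$ determines the history, up to the end of round $t$, of every node $v$ with $\phi(v)\le T-t$. This is clear for $t=0$. For the induction step, the earlier history of $v$ is known, and its new measurement is in $Y$. A message to $v$ from a neighbor $u$ with $\phi(u)\le T-t+1$ can be computed, because the earlier history of $u$ is known and $u\in K^+$. All other messages to $v$ are recorded. This proves the claim. Taking $t=T$ shows that $(\Omega,Y,\Pi)$ determines $Z$.

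A link $e=\{u,v\}$ is recorded only if it meets $K^+$, and only in the direction of decreasing $\phi$. It is recorded in at most $\phi(u)-\phi(v)-1\le s_e-1\le Ty_e/\lambda$ rounds. Hence
\begin{equation}\label{eq:cut}
I(\bth;Z)\le I(\bth;Y\mid\Omega)+\ln2\cdot\frac{LT}{\lambda}\sum_{e\text{ meets }K^+}b_ey_e .
\end{equation}

\emph{Information in nearby data.} The measurements are independent given $(\bth,\Omega)$, so $I(\bth;Y\mid\Omega)$ is at most the sum of their individual contributions. An agent without a source contributes nothing. By the capacity bound for the Gaussian channel and Jensen's inequality, one measurement of any other agent $\ell$ contributes at most
\[
\tfrac12\ln\big(1+r^2/\sigma_\ell^2\big)\le\Lambda\,m_\ell(r)\le16\Lambda\,m_\ell(\eps).
\]
Here we used $\ln(1+a)\le\frac a{1+a}\,(1+\ln(1+a))$ and $1+\ln(1+r^2/\sigma_\ell^2)\le2\Lambda$. It follows that
\[
I(\bth;Y\mid\Omega)\le16\Lambda TM|K|=0.1\,|K|L .
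\]
Combining this with~\eqref{eq:fano}, \eqref{eq:cut} and $\ln2<0.7$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
At any scale $\lambda$, a set $U$ of good poor agents, no two of which are near, has at most $8T/\lambda$ elements.
\end{lemma}

\begin{proof}
We use ball growing~\cite{awerbuch}. Pick $p\in U$, and let $n_i$ count the elements of $U$ within distance $3iT$ of $p$. Some $i\le J$ satisfies $n_{i+1}\le2n_i$, since otherwise $n_{J+1}>2^{J+1}>N$. Let $K$ be the set counted by $n_i$. Delete from $U$ the set counted by $n_{i+1}$, and repeat until nothing is left.

The resulting sets $K$ contain at least half of the original $U$. They are at distance more than $3T$ from one another. So the sets $K^+$ are disjoint, and each link meets at most two of them.

Every node of $K^+$ is within distance $(6J+1)T=RT$ of every $k\in K$. Distinct agents of $K$ are not near, so they satisfy $\delta_{kk'}>2r$. Moreover, the agents $\ell\in K^+$ with $\delta_{k\ell}<r$ lie in $B_\lambda(k)$, which has mass less than $M$. Lemma~\ref{lem:cut} thus applies to each $K$, and
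\[
|U|\le2\sum_K|K|\le\frac{8T}\lambda\sum_eb_ey_e\le\frac{8T}\lambda .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:plan}
There is a collection of $h$-teams with disjoint member sets such that:
\begin{enumerate}
\item[(i)] $\sum_\tau\sum_{e\in\cT_\tau}y_e\le\Gamma$, where $\Gamma=32(J+1)RT$;
\item[(ii)] in each family $F$, the good agents that belong to no team have mass at most $m(F\cap\cB)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We merge groups of agents until they have enough mass, in the spirit of~\cite{goemans}. The merges are recorded in an auxiliary graph $H$ on $\cA$, whose edges we call \emph{ties}. Stage $j=0,\dots,J$ uses the scale $\lambda_j=2^{j+4}T/N$. A tie added in stage $j$ joins two agents that are near at that scale. It comes with a network path of at most $RT$ links and price at most $R\lambda_j$.

Initially, each good agent is an \emph{active group} and is its own \emph{leader}, and no agent is \emph{settled}. Settling a group makes it inactive and makes all its members settled. Stage $j$ has three steps, in which $B(p)$ means $B_{\lambda_j}(p)$.
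\begin{enumerate}
\item While some active group has a rich leader $p$ such that $B(p)$ contains no settled agent, make $p$ an \emph{anchor}. For each other active group that meets $B(p)$, tie $p$ to one of that group's members in $B(p)$. Settle these groups and the group of $p$. Also declare the bad agents in $B(p)$ settled, with \emph{owner} $p$.
\item For each remaining active group with a rich leader $p$, choose an agent $\ell\in B(p)$ that was settled before this step. Tie $p$ to $\ell$. If $\ell$ is bad, also tie $\ell$ to its owner. Settle the group.
\item All remaining leaders are poor. Choose a maximal subset of them in which no two are near. Tie each of the others to a chosen leader near it, and merge its group into that leader's group.
\end{enumerate}

\emph{Price.} By Lemma~\ref{lem:count}, at most $8T/\lambda_j=N2^{-j-1}$ groups are active after stage $j$. So at most $N2^{-j}$ groups are active when stage $j$ starts, and all good agents are settled after stage $J$. A stage adds at most two ties for each group that is active at its start. The paths added in stage $j$ therefore have total price at most $2N2^{-j}R\lambda_j=32RT$. The total over all stages is at most $\Gamma$.

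\emph{Distances in $H$.} When stage $j$ starts, each member of an active group is within $j$ ties of its leader. If $p$ becomes an anchor in stage $j$, then every good agent settled with it is within $2j+1$ ties of $p$. This includes all good agents of $B(p)$.

We claim that every good agent settled by the end of stage $j$ is within $(j+2)^2$ ties of an anchor. By induction, and since $2j+1\le(j+1)^2$, the good agents settled before Step~2 are within $(j+1)^2$ ties of an anchor. A bad agent used in Step~2 is one tie from an anchor. An agent settled in Step~2 is thus within $j+1+(j+1)^2\le(j+2)^2$ ties of an anchor, which proves the claim. We may therefore assign every good agent to an anchor within $D$ ties of it.

\emph{Agents left out.} Call a good agent \emph{served} if the agents within $2D$ ties of it have mass at least $M/2$. Consider an anchor $p$ and the set $B(p)$ at the stage when $p$ was created. This set has mass at least $M$.

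If its good agents have mass at least $M/2$, then all agents assigned to $p$ are served, because $D+2J+1\le2D$. Otherwise, $p$ owns bad agents of mass more than $M/2$. The unserved agents assigned to $p$ are all within $2D$ ties of any one of them, so their total mass is less than $M/2$. A bad agent has at most one owner, and neither ties nor ownership cross between families. Hence the unserved good agents of a family $F$ have mass at most $m(F\cap\cB)$.

\emph{Teams.} Choose a maximal set of served agents that are more than $4D$ ties apart, and call them centers. Run a breadth-first search in $H$ from all centers simultaneously, to depth $4D$. This gives disjoint trees in $H$ that cover all served agents. The tree of a center contains every agent within $2D$ ties of it, so it has mass at least $M/2$.

Take the vertices of such a tree as the members of a team. The paths of its ties form a connected subgraph of the network, all of whose nodes are within $4DRT\le h$ links of the center. Take a breadth-first spanning tree of this subgraph as the team's tree. Two members satisfy $\delta_{k\ell}\le8D\cdot2r\le16D\nu T\le\nu h$. Finally, $\nu h\ge\eps$ and $hM/2\ge L$. So~\eqref{eq:team} holds. Each tie is used by at most one team, which gives (i). All served agents belong to teams, which gives (ii).
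\end{proof}

We now remove the prices by multiplicative weights~\cite{pst}. If there are no links, a single application of Lemma~\ref{lem:plan} proves the theorem. Otherwise, start with $\omega_e=1$ for all $e$, and repeat the following $N^2$ times. Put $\Phi=\sum_e\omega_e$, and apply Lemma~\ref{lem:plan} with $y_e=\omega_e/(\Phi b_e)$. Let $f_e\le N$ be the number of resulting teams whose tree uses $e$. Multiply $\omega_e$ by $1+f_e/(Nb_e)$.

Each repetition multiplies $\Phi$ by $1+\frac1N\sum_ey_ef_e\le\exp(\Gamma/N)$. Let $\bar f_e$ be the average of $f_e$ over the repetitions. Since $1+a\ge2^a$ on $[0,1]$, at the end we have
\[
2^{N\bar f_e/b_e}\le\omega_e\le|\cE|\exp(N\Gamma).
\]
As $|\cE|\le2^N$, this gives $\bar f_e\le(2\Gamma+1)\,b_e$.

Give each team the weight $2/N^2$ for each time it was produced. The total weight on link $e$ is at most $(4\Gamma+2)\,b_e\le hb_e$. Let $\cD$ be the set of agents covered in at least half of the repetitions. Then~\eqref{eq:LP} holds. A good agent outside $\cD$ is left out in more than half of the repetitions. Averaging Lemma~\ref{lem:plan}(ii) shows that such agents have mass at most $2\,m(F\cap\cB)$ in each family $F$. Adding the bad agents gives~\eqref{eq:conv}.\qed

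\subsection{Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:dist}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:ach} and the zero estimate. The lower bound is trivial if $\eps^*\ge W/4$. Otherwise, let $\eps^*<\eps\le W/4$. Then $\eps>\nu$, and some strategy has $\cB=\emptyset$. Theorem~\ref{thm:conv} gives $\cD=\cA$ and $h^*\le C\Lambda^3\eps/\nu$. Now let $\eps$ decrease to $\eps^*$.

For the algorithm, run the construction of Theorem~\ref{thm:conv} with all agents declared good, for $\eps=2\nu,4\nu,\dots$ up to $W/4$. It uses only shortest paths and greedy choices, so each run takes polynomially many operations. The strategy $\cS$ entered the proof only through the bound $N2^{-j-1}$ on the number of active groups. If this bound ever fails, then $\eps^*\ge\eps$, and we move to the next value of $\eps$. If it never fails, we obtain a solution of~\eqref{eq:LP} for $\cA$ with at most $N^3$ teams.

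Since $\eps^*\ge\nu$, the first successful value satisfies $\eps\le2\eps^*$. The random selection of Section~\ref{sec:alg} can be checked and repeated until it succeeds. Theorem~\ref{thm:ach} then gives error at most $C\Lambda^5\eps^*$. If no value succeeds, then $\eps^*\ge W/8$ and the zero estimate suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Apply Theorem~\ref{thm:conv} at each level $\eps_i=2^i\nu\le W/4$, $i\ge1$, to obtain a window $h_i$ and a set $\cD_i$. There are at most $\Lambda$ levels. Run team LMS for all levels with $\nu h_i\le W$, giving the links to the levels in turn. Level $i$ then needs a cycle of length $O(\Lambda^3h_i)$. Each agent uses the lowest running level whose set contains it, and outputs zero if there is none. Call this strategy $\cS'$.

All its errors are at most $2W$, which takes care of the levels with $\nu h_i>W$. Together with~\eqref{eq:8nuP}, this shows that every $k\in\cD_i$ has $\eps_k(\cS')\le C\Lambda^6\eps_i$.

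For $\eps<\nu$, the right side of~\eqref{eq:dist} includes all of $F$. For $\eps>W/8$, the left side is empty once $C$ is large. For any other $\eps$, choose the level with $\eps<\eps_i\le2\eps$. After enlarging $C$, the agents on the left side lie in $F\setminus\cD_i$. The bad agents at level $i$ all appear on the right side. The weights $1/(\sigma_k^2+\eps^2)$ and $1/(\sigma_k^2+\eps_i^2)$ differ by a factor of at most~4. So~\eqref{eq:conv} implies~\eqref{eq:dist}.

Taking $\eps=\max_{k\in F}\eps_k(\cS)$ gives the comparison of maxima. Under the assumption on the noise levels, the weights within a family differ by a factor of at most $\chi^2$. Hence
\[
\#\{k:\eps_k(\cS')>C\Lambda^6\eps\}\le12\chi^2\,\#\{k:\eps_k(\cS)>\eps\}.
\]
Multiplying by $2\eps$ and integrating over $\eps>0$ gives the bound on $\zeta(\cS')$.
\end{proof}

\section{Examples}

In both examples, distinct clusters are unrelated ($\delta=\infty$). We take $L=\nu=b_e=1$, $\sigma_k=\sigma\ge1$ and $W=3\sigma$. The members of an $h$-team then lie in one cluster and satisfy $|S|\,h^3\ge\sigma^2+h^2$. Single agents are teams for $h=\lceil2\sigma^{2/3}\rceil\le W$. By Theorem~\ref{thm:minimax}, $\eps^*$ equals $h^*$ up to powers of $\log(N\sigma)$.

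\subsection{Interleaved clusters}

Place an agent at each point of a square grid. For an integer $s\ge2$, define $Q=s^2$ clusters by the residues of the two coordinates modulo $s$. Assume that the side of the grid has at least $g=\lceil(Q\sigma^2)^{1/5}\rceil$ points. Then
\[
h^*\asymp\min\big\{\sigma^{2/3},\,(Q\sigma^2)^{1/5}\big\}.
\]
The lower bound holds because a tree of depth $h$ contains at most $(2h/s+1)^2$ agents of one cluster.

For the upper bound, we may assume $s^3\le\sigma^2$, so that $g\ge s$. Cut the grid into rectangles with sides between $g$ and $2g$. In each rectangle, a cluster has at least $g^2/(4Q)$ agents. Join them by a comb made of their rows and one of their columns. These are $4g$-teams, and each link is used at most $s$ times.

No two neighbors share a task here. A strategy that uses only links inside clusters, such as that of~\cite{crs} without regularization, is therefore non-cooperative. Its error is at least of order $\sigma^{2/3}$, up to logarithms. For fixed $Q$, relaying lowers this to $\sigma^{2/5}$.

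\subsection{Clusters that compete for shortcuts}

This example adapts the graph of~\cite{peleg}. Take $q$ clusters, each a path of $q$ agents, and let $\sigma^2=q$. For each position $j$, add a relay adjacent to the $j$-th agent of every path. Add a hub adjacent to all $q$ relays. The diameter is at most~4, and every cut contains a separate link for each cluster that it splits. If the rates were $b_e=q$, each cluster would be a 2-team through the hub, and $\eps^*$ would be $O(\log^2q)$.

With $b_e=1$, suppose that a window $h$ with $3h^4<q$ is feasible. Every team then has more than $2h+1$ members. A tree of diameter at most $2h$ that avoids the hub spans at most $2h+1$ positions. So every team $\tau$ uses some number $j_\tau\ge1$ of hub links, and $|S_\tau|\le(2h+1)j_\tau$. By~\eqref{eq:LP},
\[
q^2\le\sum_\tau\alpha_\tau|S_\tau|\le(2h+1)\sum_\tau\alpha_\tau j_\tau\le(2h+1)\,hq ,
\]
which contradicts $3h^4<q$. Thus every strategy has worst-node error at least $c\,q^{1/4}/\log^3q$. Delay alone does not explain this loss, and neither does the capacity of a fixed cut per cluster.

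\section{Conclusion and perspectives}

For the Gaussian model of Section~2, the covering problem~\eqref{eq:LP} determines the worst-node tracking error of every known undirected network up to polylogarithmic factors. Within these factors, the design problem reduces to choosing which agents share a filter and how their messages are routed.

Several questions remain. We have not optimized the powers of $\Lambda$, and the coding gaps of~\cite{hwz1} suggest that some logarithmic loss is unavoidable for routed strategies. Theorem~\ref{thm:dist} compares distributions of errors within families, not individual agents. A comparison agent by agent would have to account for agents that supply data without being served themselves. Broadcast links, ill-conditioned regressors and unknown task distances are also outside the present analysis.

\end{document}
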